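# Universal Dynamics of the Weiszfeld Procedure in the Minisum Location Problem with $l_p$ Distances, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract**—For $1\le p\le 2$, the generalized Weiszfeld procedure is known to solve the single facility minisum problem with $l_p$ distances whenever its iterates avoid the singular points. We study such sequences for $p>2$. For every $p>2$, every dimension $N\ge2$ and every constant step size factor, we prove that each smooth diffeomorphism of $\mathbb R^N$ is approximated, on any given ball and with any given number of derivatives, by a rescaled iterate of the Weiszfeld map of a suitable instance. It follows that there are open sets of instances, already in the plane, on which the procedure started at the center of gravity is drawn to a cycle or to a chaotic attractor away from the optimum. For the standard step size, the instance can be chosen so that this happens with probability arbitrarily close to one when the start is uniform in the convex hull of the demand points. We also give an instance with $p=3$ and $N=4$ whose set of bad starting points is not denumerable.

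**Keywords**—Minisum location problem, $l_p$ norm, Weiszfeld procedure, Convergence, Attractors.

## 1. INTRODUCTION

In the single facility minisum problem, demand points $a_1,\dots,a_m\in\mathbb R^N$ with weights $w_i>0$ are given, and a facility is to be placed so as to solve

$$\min W(x)=\sum_{i=1}^m w_i\|x-a_i\|,\qquad \|v\|=\Big[\sum_{t=1}^N|v_t|^p\Big]^{1/p}.\tag{1}$$

We call the list of points and weights an *instance*.

The classical solution method is the iteration of Weiszfeld [1]. Kuhn [2] proved its convergence for $p=2$, and Brimberg and Love [3] did so for $p\in[1,2]$. Both results assume that the sequence is *regular*, meaning that it never meets a singular point of the iteration. Chandrasekaran and Tamir [4] showed that the "bad" starting points, which give nonregular sequences, may form a continuum in the Euclidean case. Brimberg and Chen [5] argued that they form a null set for every $p\ge1$, and a denumerable set for $p>2$. Their purpose was to justify running the procedure from a random start. Their experiments, with $p$ as large as 25, produced only regular sequences.

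For $p>2$, regularity is not enough. The descent property is lost [3], and for large $p$ even local convergence can fail [6]. Üster and Love [7] therefore introduced a step size factor, and Rodríguez-Chía and Valero-Franco [8] gave a convergence theorem for a modified scheme applied to a smoothed problem. On the other hand, a smooth nondegenerate optimum remains attracting when $p<3$, and for any $p$ once the step is shortened by a suitable constant factor (see Section 2). One might therefore hope that the program of [5] extends beyond $p=2$, at least in the plane, with failure confined to exceptional starting points or exceptional data.

We show that it does not. Fix any $p>2$, any $N\ge2$ and any constant step size factor. Our main result, Theorem 5, says that the resulting family of Weiszfeld maps is *universal*: every smooth diffeomorphism of $\mathbb R^N$ is a limit of rescaled iterates of these maps, taken in regions away from the singular points and the optimum. In particular, every hyperbolic attractor of such a diffeomorphism is reproduced by an iterate of the procedure, on an open set of instances.

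Theorem 6 and Corollary 7 show that the attractor can be made to capture the customary starting point, the center of gravity. For the standard step, it can also capture all but an arbitrarily small fraction of the convex hull. These conclusions remain true with equal weights, and with the hyperbolic approximation of Morris and Verdini [9] for any smoothing constant fixed in advance. Section 4 gives a counterexample to the denumerability statement in [5].

The proof borrows from dynamical systems. Measuring the richness of a map by its rescaled iterates follows Turaev [10], although he studies single maps and we let the instance vary. Quadratic limits of rescaled return maps are familiar from homoclinic bifurcation theory [11]. Lemma 4 adapts the method of Andersén and Lempert [12]; see also [10]. The new ingredients are the four-point instance of Lemma 1 and the use of small clusters of demand points to prescribe the iteration along a cycle.

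## 2. REVIEW OF THE ITERATIVE PROCEDURE

From now on, $p>2$, $N\ge2$ and $\lambda>0$. For $v\ne0$, let $K(v)$ be the vector with components

$$K_t(v)=\frac{|v_t|^{p-2}}{\|v\|^{p-1}},\qquad t=1,\dots,N.\tag{2}$$

The map $K$ is even in each variable and positively homogeneous of degree $-1$. Away from the demand points, put

$$s_t(x)=\sum_i w_iK_t(x-a_i),\qquad g_t(x)=\sum_i w_iK_t(x-a_i)(a_{it}-x_t)=-\frac{\partial W(x)}{\partial x_t}.\tag{3}$$

The $i$th term of $g_t$ has absolute value at most $w_i$. We assume that no coordinate is constant on the demand points, so that $s_t>0$. The procedure is $x^{q+1}=T(x^q)$, where

$$T(x)=x+\Delta(x),\qquad \Delta_t(x)=\lambda\,\frac{g_t(x)}{s_t(x)},\tag{4}$$

and $T(a_i)=a_i$. The standard procedure of [3,5] has $\lambda=1$, in which case

$$T_t(x)=\frac{\sum_iw_iK_t(x-a_i)\,a_{it}}{\sum_iw_iK_t(x-a_i)}.\tag{5}$$

For $p>2$, a sequence is regular if it contains no demand point.

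We call the union of the hyperplanes $x_t=a_{it}$ the *grid* of the instance. The map $T$ is continuous off the demand points. Off the grid, it is infinitely differentiable jointly in $x$ and the data. It is unchanged when all weights are multiplied by a common factor, and it commutes with dilations of the instance.

The hyperbolic approximation with constant $\eta>0$ replaces each $|v_t|$ in (2), including those inside the norm, by $(v_t^2+\eta^2)^{1/2}$. We denote the resulting map by $T_{[\eta]}$.

The center of gravity and the optimal mean distance are

$$\bar a=\frac{\sum_iw_ia_i}{\sum_iw_i},\qquad \overline W=\frac{\min W}{\sum_iw_i}.$$

We shall use the majority rule, a consequence of the triangle inequality: a demand point carrying more than half of the total weight is the unique optimum.

Two observations put the problem in context. First, a single nonconvergent sequence is easy to find. With equal weights at the corners of the unit square, the map (5) interchanges $(0,\frac12)$ and $(1,\frac12)$. This alone says nothing about a random start.

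Second, let $x^*$ be an optimum off the grid at which $\nabla^2W$ is positive definite. Differentiating (3) and (4) gives

$$T'(x^*)=I-\lambda\operatorname{diag}(s)^{-1}\nabla^2W,\qquad \nabla^2W\preceq(p-1)\operatorname{diag}(s).$$

The eigenvalues of $T'(x^*)$ thus lie in $[1-\lambda(p-1),1)$, and $x^*$ is attracting whenever $\lambda(p-1)<2$. The failures constructed below do not depend on any instability of the optimum.

## 3. ANALYSIS OF REGULAR SEQUENCES

The construction has three stages. We first find a cycle that the procedure would follow if each coordinate of each step could be shortened at will. We then produce these shortenings with clusters of very light demand points, which also let us prescribe the derivative of each step. Finally, we compose the resulting local maps.

A sequence $z^0,\dots,z^{n-1},z^n=z^0$ containing no demand point is called a *damped cycle* if, for all $k$ and $t$,

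$$\Delta_t(z^k)\ne0,\qquad z_t^{k+1}-z_t^k=\theta_t^k\,\Delta_t(z^k)\quad\text{with }0<\theta_t^k<1.\tag{6}$$

This is an open condition on $(z^0,\dots,z^{n-1})$. The cycle is in *general position* if it avoids the grid and, for each $t$, the numbers $z^0_t,\dots,z^{n-1}_t$ are distinct.

Let $e_1,\dots,e_N$ be the unit vectors, and let $d=e_2+\dots+e_N$. Our base instance $P_0$ is as follows.

| Demand point | $-3e_1$ | $3e_1$ | $e_1-d$ | $2e_1+d$ |
|---|---|---|---|---|
| Weight | $M$ | $M+3$ | $1$ | $1$ |

**Lemma 1.** *For all sufficiently large $M$, the instance $P_0$ has arbitrarily long damped cycles in general position with $\|z^0-e_1\|<0.1$ and $z^k_1<2.1$ for all $k$.*

**Proof.** Write $(\xi,\zeta)$ for the point $\xi e_1+\zeta d$. By symmetry, $g_2=\dots=g_N$ and $\Delta_2=\dots=\Delta_N$ on this plane.

Since $p>2$, the two heavy points contribute nothing to $s_2$ or $g_2$ when $\zeta=0$. Hence

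$$\Delta_2(2,0)=-\Delta_2(1,0)=\lambda\,\frac{1-\gamma}{1+\gamma}>0,\qquad \gamma=\Big(\frac{N-1}{N}\Big)^{(p-1)/p}.\tag{7}$$

This number does not depend on $M$. Fix a smaller number $H\in(0,\frac12)$. The rectangle $1\le\xi\le2$, $0\le\zeta\le H$ contains no demand point, and we examine its boundary.

(a) On the bottom side, $g_1\ge(M+3)-M-2>0$.

(b) At the lower right corner, $\Delta_2>H$.

(c) On the top side, use the strictly increasing function

$$\psi(s)=\frac{s^{p-1}}{[s^p+(N-1)H^p]^{(p-1)/p}}\in(0,1),\qquad s>0.$$

For large $M$,

$$g_1(\xi,H)\le M\psi(3-\xi)-M\psi(3+\xi)+5\le5-M[\psi(4)-\psi(2)]<0.$$

(d) On the left side, $(N-1)g_2(1,\zeta)=-\frac{d}{d\zeta}W(1,\zeta)$ is nonincreasing by convexity. It is therefore negative, by (7).

Traverse the rectangle counterclockwise from $(1,0)$. Cross the right side in one step, and divide the other three sides into short steps. Call a coordinate *active* in a step if that step changes it. By (a)–(d) and compactness, a fine enough subdivision satisfies (6) in every active coordinate. These conditions survive small displacements of the vertices.

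Now consider the inactive coordinates. The demand points are not collinear, so $W$ is strictly convex. Near the rectangle, $g_1$ is thus strictly decreasing in $\xi$ and $g_2$ is strictly decreasing in $\zeta$. Their zero sets are closed and nowhere dense there. By moving the four sides and the subdivision points slightly, any given vertex can be moved over a full neighborhood in the plane. We may therefore assume that $g_1g_2\ne0$ at all the vertices $z^k$.

For each $t$, choose numbers $\nu_t^k$, with $k$ taken modulo the number of steps, such that

$$\nu_t^{k+1}-\nu_t^k=\operatorname{sign}g_t(z^k)$$

whenever $t$ is inactive in step $k$. This is possible because $t$ is active in at least one step. For small $\delta>0$, the points $z^k+\delta\nu^k$ satisfy (6) in all coordinates.

Finally, run through this cycle any number of times and perturb the resulting sequence into general position. All the perturbations can be taken small enough to give the stated bounds. ∎

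The next lemma describes the clusters. For points $b_1,\dots,b_J$ with no zero coordinate, and for $c\in\mathbb R^J$, put

$$Y(v;c)=\sum_{j=1}^Jc_jK(v-b_j).\tag{8}$$

This map is smooth near $v=0$.

**Lemma 2.** *Let $\kappa\in\mathbb R^N$ have positive components. There are points $b_j$ with no zero coordinate, coefficients $\bar c_j>0$, and a homogeneous quadratic map $Q\ne0$ such that*

(a) $Y(v;\bar c)=\kappa+Q(v)+O(\|v\|^3)$;

(b) *the linear map $c\mapsto\big(Y(0;c),\,\partial_vY(0;c)\big)$ is onto $\mathbb R^N\times\mathbb R^{N\times N}$.*

*By changing the points and coefficients, $Q$ can be replaced by any positive multiple of itself.*

**Proof.** Let $O$ be the open positive orthant. Since $p>2$, we have $K(b)\to e_t$ as $b\to e_t$. Hence there are $N$ points of $O$ whose images under $K$ form a basis in which $\kappa$ has positive coordinates.

For each $t$, the vectors $\partial_tK(b)$, $b\in O$, span $\mathbb R^N$. Indeed, suppose that $\mu\cdot\partial_tK\equiv0$ on $O$. Then $\mu\cdot K$ is independent of $b_t$ and tends to zero as $b_t\to\infty$, so it vanishes. This means that $\sum_j\mu_jb_j^{p-2}\equiv0$, whence $\mu=0$.

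There is also a point $b^*\in O$ with $\partial_1^2K(b^*)\ne0$. Otherwise $K$ would be affine in $b_1$ and tend to zero as $b_1\to\infty$, so it would vanish.

Form a finite list consisting of the first $N$ points, the point $b^*$, and enough further points that the vectors $\partial_tK(b)$ span $\mathbb R^N$ for every $t$. Give small positive coefficients to all but the first $N$ points. The first $N$ coefficients can then be chosen positive so that $\sum_bc_bK(b)=\kappa$.

Replacing $(b^*,c_{b^*})$ by $(2b^*,2c_{b^*})$ preserves this equation and the spanning properties, and divides $c_{b^*}\partial_1^2K(b^*)$ by four. Making this replacement if necessary, we may assume that $\sum_bc_b\partial_1^2K(b)\ne0$.

Now divide each coefficient equally among the $2^N$ points $\epsilon b=(\epsilon_1b_1,\dots,\epsilon_Nb_N)$, where $\epsilon_t=\pm1$. The resulting map $Y(v;\bar c)$ is even in each variable and equals $\kappa$ at the origin. Its second derivative in $v_1$ there is nonzero. This proves (a).

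For (b), observe that

$$K(v-\epsilon b)=K(b)-\sum_t\epsilon_tv_t\,\partial_tK(b)+O(\|v\|^2).$$

Averaging over $\epsilon$ gives the first-order Taylor polynomial $K(b)$. Multiplying by $-\epsilon_t$ before averaging gives $v_t\,\partial_tK(b)$. These polynomials span all affine maps.

Lastly, replacing every $(b_j,c_j)$ by $(Rb_j,Rc_j)$, with $R>0$, changes $Y(v;c)$ into $Y(v/R;c)$. It thus changes $Q$ into $R^{-2}Q$. ∎

In what follows, convergence of maps means uniform convergence on compact sets, together with all derivatives. Composition is continuous in this topology.

**Lemma 3.** *Let $z^0,\dots,z^{n-1}$ be a damped cycle of $P_0$ in general position. There are nonzero homogeneous quadratic maps $Q_0,\dots,Q_{n-1}$ with the following property. Given any affine maps $A_k$ of $\mathbb R^N$ and any numbers $\beta_k>0$, there are instances $P_\sigma$, defined for small $\sigma>0$, whose maps $T$ satisfy*

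$$\frac{T(z^k+\sigma^2u)-z^{k+1}}{\sigma^2}\longrightarrow A_k(u)+\beta_kQ_k(u)\qquad(\sigma\to0)\tag{9}$$

*for all $k$. The instance $P_\sigma$ is obtained from $P_0$ by adding points of total weight $O(\sigma)$ within distance $O(\sigma)$ of the cycle. Its grid lies at distance at least a positive constant times $\sigma$ from each $z^k$.*

**Proof.** In this proof, $s_t$ and $g_t$ refer to $P_0$. Put $\kappa_t^k=s_t(z^k)(1/\theta_t^k-1)>0$. By (6),

$$z_t^{k+1}=z_t^k+\frac{\lambda g_t(z^k)}{s_t(z^k)+\kappa_t^k}.\tag{10}$$

Let $C_k$ be the invertible diagonal matrix with entries $-\lambda g_t(z^k)/[s_t(z^k)+\kappa_t^k]^2$. Let $\widetilde Q_k$ be a quadratic map supplied by Lemma 2 for $\kappa^k$, and put $Q_k=C_k\widetilde Q_k$.

Given $\beta_k$, take points $b_j^k$ and coefficients $\bar c_j^k$ as in Lemma 2 with quadratic term $\beta_k\widetilde Q_k$. Denote the corresponding map (8) by $Y^k$. For $c=(c_j^k)$ near $\bar c$, add to $P_0$ the points

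$$z^k+\sigma b_j^k\quad\text{with weights}\quad\sigma c_j^k.$$

The assertion about the grid follows from general position and the fact that no $b_j^k$ has a zero coordinate.

Consider the sums (3) for the enlarged instance at $x=z^k+\sigma v$. By homogeneity, the cluster at $z^k$ contributes $Y_t^k(v;c^k)$ to the first sum. To the second it contributes

$$\sigma\sum_jc_j^kK_t(v-b_j^k)(b_{jt}^k-v_t).$$

By general position, the contributions of the other clusters are $\sigma$ times smooth functions of $(v,\sigma,c)$ near $(0,0,\bar c)$. The contributions of $P_0$ are smooth there as well. Therefore

$$F^k(v,\sigma,c)=T(z^k+\sigma v)$$

extends smoothly to a neighborhood of $(0,0,\bar c)$, with

$$F_t^k(v,0,c)=z_t^k+\frac{\lambda g_t(z^k)}{s_t(z^k)+Y_t^k(v;c^k)}.\tag{11}$$

By (10) and Lemma 2(a),

$$F^k(v,0,\bar c)=z^{k+1}+\beta_kQ_k(v)+O(\|v\|^3).\tag{12}$$

Now consider the map

$$c\longmapsto\big(F^k(0,0,c),\ \partial_vF^k(0,0,c)\big)_{0\le k<n}.$$

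Its value at $\bar c$ is $(z^{k+1},0)_k$. By (11), and because $\partial_vY^k(0;\bar c^k)=0$, its derivative at $\bar c$ sends $\dot c$ to

$$\big(C_kY^k(0;\dot c^k),\ C_k\partial_vY^k(0;\dot c^k)\big)_k.$$

This derivative is onto by Lemma 2(b). The implicit function theorem gives a smooth curve $c(\sigma)$ with $c(0)=\bar c$ such that the maps $F^k_\sigma=F^k(\cdot,\sigma,c(\sigma))$ satisfy

$$F_\sigma^k(0)=z^{k+1}+\sigma^2A_k(0),\qquad (F_\sigma^k)'(0)=\sigma A_k'.$$

For small $\sigma>0$, the weights $\sigma c^k_j(\sigma)$ are positive, and they define $P_\sigma$.

By Taylor's formula with $v=\sigma u$, the left side of (9) equals

$$A_k(u)+\int_0^1(1-\tau)\,(F_\sigma^k)''(\tau\sigma u)[u,u]\,d\tau.$$

For $u$ in any bounded set, this expression is smooth in $(u,\sigma)$ up to $\sigma=0$. By (12), its value at $\sigma=0$ is $A_k(u)+\beta_kQ_k(u)$. ∎

Let $\mathcal G$ be the set of maps of $\mathbb R^N$ of the form

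$$u\longmapsto A(u)+\ell(u)^2y,\tag{13}$$

where $A$ is affine, $\ell$ is a linear form and $y\in\mathbb R^N$. Let $\mathcal S$ be the closure of the set of finite compositions of such maps. Then $\mathcal S$ is itself closed under composition.

**Lemma 4.** *Every $C^\infty$ diffeomorphism of $\mathbb R^N$ belongs to $\mathcal S$.*

**Proof.** Let $\mathcal X$ be the set of smooth vector fields $X$ for which there are maps $\Phi_\delta\in\mathcal S$, $\delta\ne0$, with

$$(\Phi_\delta-\mathrm{id})/\delta\to X\qquad(\delta\to0).\tag{14}$$

In a metric for our topology, (14) says that the distance from $X$ to the set $(\mathcal S-\mathrm{id})/\delta$ tends to zero. Hence $\mathcal X$ is closed. Rescaling $\delta$ and composing two families show that $\mathcal X$ is a linear space. If $G$ and $G^{-1}$ belong to $\mathcal S$, the family $G^{-1}\circ\Phi_\delta\circ G$ shows that

$$X\in\mathcal X\ \Longrightarrow\ (G')^{-1}(X\circ G)\in\mathcal X.\tag{15}$$

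We claim that $\mathcal X$ contains every polynomial field. If $X\in\mathcal G$, then $\mathrm{id}+\delta X\in\mathcal G$. By linearity, $\mathcal X$ therefore contains all fields of degree at most two.

Apply (15) to $G(u)=u+su_2^2e_1$ and differentiate at $s=0$. This shows that $\mathcal X$ is invariant under the operator

$$\mathcal LX=u_2^2\,\partial_1X-2u_2X_2\,e_1.$$

Suppose that $\mathcal X$ contains all homogeneous fields of some degree $j\ge2$. We have

$$\mathcal L(u_2^je_2)=-2u_2^{j+1}e_1,\qquad \mathcal L(u_1^2u_2^{j-2}e_1+u_1u_2^{j-1}e_2)=u_2^{j+1}e_2.$$

Permuting the coordinates other than $u_2$, we obtain $u_2^{j+1}y\in\mathcal X$ for every $y$. Applying (15) with $G$ linear then gives $\ell(u)^{j+1}y\in\mathcal X$ for every $\ell$ and $y$. These fields span the homogeneous fields of degree $j+1$, which proves the claim. Polynomials are dense, so $\mathcal X$ contains all smooth fields.

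Let $X$ have compact support. By (14), $\Phi_\delta$ is a consistent one-step scheme for $\dot u=X(u)$. The discrete Gronwall inequality shows that $(\Phi_{s/j})^j$ tends to the time-$s$ map of $X$, locally uniformly, as $j\to\infty$. Derivatives of any order $r$ converge for the same reason, since composition with $\Phi_\delta$ acts on $r$-jets as a consistent scheme for the variational equations. Thus the time-$s$ map lies in $\mathcal S$.

Freezing a time-dependent field on short time intervals is again a consistent scheme. Hence $\mathcal S$ also contains the time-one map of every smooth time-dependent field supported in a fixed compact set.

Finally, let $\phi$ be a diffeomorphism. After composing with an invertible affine map, we may assume that $\phi(0)=0$ and $\phi'(0)=I$. The maps $\phi_s(u)=\phi(su)/s$, with $\phi_0=\mathrm{id}$, form a smooth isotopy generated by the field $(\partial_s\phi_s)\circ\phi_s^{-1}$. Given a closed ball $D$, cut this field off outside a neighborhood of $\bigcup_{0\le s\le1}\phi_s(D)$. The time-one map of the resulting field lies in $\mathcal S$ and agrees with $\phi$ on $D$. Letting $D$ grow proves the lemma. ∎

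The main theorem follows by combining the four lemmas.

**Theorem 5.** *Let $p>2$, $N\ge2$ and $\lambda>0$. Let $\phi$ be a $C^\infty$ diffeomorphism of $\mathbb R^N$, let $D$ be a closed ball, let $r\ge0$ be an integer, and let $\varepsilon>0$. There are an instance of* (1), *an integer $n\ge2$, and a map $h(u)=z+\rho u$ with $\rho>0$, such that*

(i) $\ \|h^{-1}\circ T^n\circ h-\phi\|_{C^r(D)}<\varepsilon$;

(ii) *the sets $T^k(h(D))$, $0\le k<n$, are pairwise disjoint and do not meet the grid;*

(iii) *these sets lie at distance greater than $\overline W/5$ from every optimal solution.*

**Proof.** By Lemma 4, it suffices to approximate a composition of $l$ maps of the form (13).

For $P_0$, the optimum is $3e_1$ by the majority rule. As $M\to\infty$, we have $\overline W\to3$ and $\bar a=12e_1/(2M+5)\to0$. Fix $M$ so large that Lemma 1 applies and

$$\overline W<3.2,\qquad\|\bar a\|<0.1.\tag{16}$$

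Take a cycle from Lemma 1 of length $n\ge3l$, and the corresponding maps $Q_k$ from Lemma 3.

Consider the compositions

$$\Psi=(A_{n-1}+\beta_{n-1}Q_{n-1})\circ\dots\circ(A_0+\beta_0Q_0).$$

By letting $\beta_k\to0$, any factor can be made to approximate any affine map. Three consecutive factors can therefore approximate

$$u\longmapsto A(u)+L'Q_k(Lu),\tag{17}$$

where $k$ is the middle index, $L$ and $L'$ are any invertible matrices, and $A$ is any affine map. To see this, take $\beta_k=1$ and $A_k=(L')^{-1}\circ A\circ L^{-1}$, and let the outer factors approximate $L$ and $L'$. Keeping $A$ fixed and passing to a limit, we may also allow singular $L$ and $L'$ in (17).

Choose $v$ with $Q_k(v)\ne0$. Put $Lu=\ell(u)v$, and let $L'$ send $Q_k(v)$ to $y$. Then (17) becomes (13).

Use three factors for each of the $l$ maps, and let the remaining factors approximate the identity. This gives maps $A_k$ and numbers $\beta_k>0$ with $\|\Psi-\phi\|_{C^r(D)}<\varepsilon$. Keep them fixed, form the instances $P_\sigma$, and put $h(u)=z^0+\sigma^2u$.

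By (9), $h^{-1}\circ T^n\circ h\to\Psi$, so (i) holds for small $\sigma$. Also by (9), the set $T^k(h(D))$ lies within $O(\sigma^2)$ of $z^k$. Since the grid is at distance at least a constant times $\sigma$ from $z^k$, we obtain (ii).

For small $\sigma$, the added weight is less than one, so $3e_1$ remains the unique optimum. The inequalities (16) also persist. Every point of the sets in (ii) has first coordinate below $2.1$, and hence lies at distance greater than $0.9$ from the optimum. This proves (iii). ∎

The set $h(D)$ is very small, and one might suspect that the procedure would never enter it. The next result shows that the usual starting rules can be made to lead into it.

**Theorem 6.** *In Theorem 5, let $U\subset D$ be any nonempty open set. The instance can be chosen so that, in addition,*

(iv) *its center of gravity lies in $h(U)$;*

(v) *if $\lambda=1$, there is a compact set $E$, disjoint from the grid and interior to the convex hull of the demand points, which fills more than a fraction $1-\varepsilon$ of the volume of the hull and satisfies $T(E)\subset h(U)$.*

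*Properties* (i)–(v) *persist under all sufficiently small changes of the points and weights. The instance may be taken to have unit weights and distinct points with integer coordinates. If $\eta>0$ is given in advance, the same statements hold with $T_{[\eta]}$ in place of $T$.*

**Proof.** Start with the instance $P_\sigma$ above, taking $\sigma$ so small that $h(D)$ lies within $0.1$ of $e_1$. Let $\Omega$ be its total weight and $\bar a$ its center of gravity. Choose $y\in h(U)$ with $y_t\ne\bar a_t$ for all $t$. Add a point of weight $\omega$ at

$$a=y+\Omega(y-\bar a)/\omega.$$

The new center of gravity is exactly $y$.

As $\omega\to0$, the point $a$ goes to infinity in a direction with no zero coordinate. By homogeneity, its contributions to (3) tend to zero on compact sets, with all derivatives. Thus (i) and (ii) persist for small $\omega$, and the optimum remains $3e_1$. The increase in $\overline W$ tends to $\|y-\bar a\|<1.2$. By (16), we then have $\overline W<4.4$ for small $\omega$. Since $4.4/5<0.9$, property (iii) persists too.

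Now let $\lambda=1$. As $\min_t|x_t|\to\infty$, all the ratios $K_t(x-a_i)/K_t(x)$ tend to one. By (5), $T(x)$ then tends to the center of gravity $y$. Choose $R_0$ such that $T(x)\in h(U)$ whenever $\min_t|x_t|\ge R_0$, and such that $(-R_0,R_0)^N$ contains the demand points and the sets in (ii).

For large $R$, the compact set

$$E=\{x:\ R_0\le|x_t|\le R-1\text{ for all }t\}$$

fills more than a fraction $1-\varepsilon$ of the cube $[-R,R]^N$. Add the vertices of this cube as demand points, so that the cube becomes the convex hull. The new grid misses $E$ and the sets in (ii). If the new weights are small enough, (i)–(iv) and the inclusion $T(E)\subset h(U)$ are preserved. This proves (v).

Off the grid, $T$ depends smoothly on the data. Moreover, $\bar a$, $\overline W$ and the convex hull depend continuously on the data, and the optimal set is upper semicontinuous. All the sets on which $T$ is evaluated are compact, so (i)–(v) are open conditions.

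We may therefore make the weights rational, and then integral by a common factor. Regard a point of weight $w$ as $w$ coincident points of unit weight, and move these slightly to distinct rational positions. A dilation, applied also to $h$, makes all coordinates integers.

Lastly, $T_{[\eta]}\to T$ off the grid as $\eta\to0$, so the conclusions hold for small $\eta$. Dilating the instance by a factor $L$ has the same effect, up to conjugation by the dilation, as replacing $\eta$ by $\eta/L$. A large integer $L$ therefore accommodates any prescribed $\eta$. ∎

For the consequences we need two standard facts. By a hyperbolic attractor of a diffeomorphism $\phi$, we mean a transitive hyperbolic set $\Lambda=\bigcap_{j\ge0}\phi^j(V)$, where $V$ is compact and $\phi(V)\subset\operatorname{int}V$.

First, such an attractor is stable. Any map sufficiently $C^1$-close to $\phi$ near $V$ also sends $V$ into its interior. Its orbits in $V$ tend to a hyperbolic attractor on which it is topologically conjugate to $\phi|_\Lambda$ [13, Chapter 18].

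Second, there is a smooth diffeomorphism of the plane with a hyperbolic attractor of positive topological entropy, the Plykin attractor [14]; see also [13, Section 17.2]. Its product with a linear contraction gives such an attractor in every dimension $N>2$.

**Corollary 7.** *Let $p>2$, $N\ge2$, $\lambda>0$ and $\varepsilon>0$. Let $\Lambda$ be a hyperbolic attractor of a $C^\infty$ diffeomorphism $\phi$ of $\mathbb R^N$. For some $m$, there is a nonempty open set of $m$-point instances, containing one with unit weights and distinct integer points, on which the following statements hold.*

(a) *An iterate $T^n$ has a hyperbolic attractor $\Lambda'$ on which it is conjugate to $\phi|_\Lambda$.*

(b) *The sequence started at the center of gravity is regular and does not converge. It tends to the set $\bigcup_{k<n}T^k(\Lambda')$ and stays at distance greater than $\overline W/5$ from every optimal solution.*

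(c) *If $\lambda=1$ and $x^0$ is uniformly distributed in the convex hull of the demand points, then with probability greater than $1-\varepsilon$ the sequence is regular and behaves as in* (b) *from $x^1$ onward.*

*In particular, the limiting set can be an attracting cycle or an attractor of positive entropy. The same statements hold for $T_{[\eta]}$, with $\eta>0$ given in advance.*

**Proof.** Apply Theorems 5 and 6 with $r=1$, with $U=\operatorname{int}V$, and with a ball $D$ containing $V$ in its interior. Reduce $\varepsilon$, if necessary, so that the stability theorem applies to $h^{-1}\circ T^n\circ h$. This gives (a).

A sequence that enters $h(V)$ returns to it every $n$ steps, and so visits the disjoint compact sets in (ii) cyclically forever. It therefore meets no demand point and cannot converge. Statements (b) and (c) now follow from (iii)–(v). For the two special cases, take $\phi(u)=u/2$ and the Plykin example, respectively. ∎

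## 4. A CONTINUUM OF BAD STARTING POINTS

Case (c) in the proof of [5, Theorem 2] asserts that the bad starting points are denumerable whenever $p>2$. The following example shows that this is not always so. It does not contradict the measure zero statement of that theorem.

**Proposition 8.** *Let $p=3$, $N=4$ and $\lambda=1$. Place unit weights at the origin and at the four cyclic shifts of $(-1,2,2,3)$. The convex hull has full dimension, the origin is not optimal, and*

$$T(s,s,s,s)=0\qquad\text{for all }2<s<3.$$

**Proof.** The four shifts are at a common distance $\delta$ from $(s,s,s,s)$. For every $t$, the numerator in (5) is therefore

$$\delta^{-2}\big[-(s+1)+4(s-2)+3(3-s)\big]=0.$$

The circulant matrix formed by the shifts has eigenvalues $6$, $-4$ and $-3\pm i$, so the five points are affinely independent. Finally,

$$W(1,1,1,1)=4\cdot18^{1/3}+4^{1/3}<13<4\cdot44^{1/3}=W(0).\qquad∎$$

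## 5. CONCLUSIONS

For $p\in[1,2]$, avoiding the singular points is enough for the Weiszfeld procedure to succeed [3]. We have shown that this interval cannot be enlarged in any dimension $N\ge2$, even if a null set of starting points and a null set of instances are discarded. For every $p>2$, rescaled iterates of the procedure approximate all smooth diffeomorphisms, and regular sequences can be trapped by cycles or chaotic attractors away from the optimum.

For the standard step, a uniform random start in the convex hull has no positive probability of success that is valid for all instances. A step size factor and a smoothing constant fixed in advance cannot guarantee convergence from the center of gravity. Greater arithmetic precision does not help either. Since $T^n$ maps the trapping region into its interior, the trap survives all sufficiently small errors in the individual steps.

Our instances are specially constructed. They contain tight clusters and, in Theorem 6, remote points of small relative weight. We have not estimated the number of demand points required, and the separation from the optimum is measured in distance rather than in relative cost. The results make no claim about randomly generated demand, or about step sizes adapted to the data or to the current iterate.
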